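\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Gcl}{\mathbb{G}_{\textup{cl}}}
\newcommand{\Vcl}{V_{\textup{cl}}}
\newcommand{\Fcl}{\mathcal{F}_{\textup{cl}}}
\newcommand{\Hess}{\mathsf{Hess}}
\newcommand{\Lie}{\mathscr{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}

\title{Local exponential stabilizability by energy shaping is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy shaping method asks for a feedback that turns an underactuated mechanical system into a mechanical system with a positive-definite metric and a potential with a nondegenerate minimum. It is shown that no algorithm decides whether such a feedback exists near a given equilibrium, even for linearly controllable systems of a fixed dimension whose metric and potential are polynomials with rational coefficients. Without gyroscopic forces, this holds already for one degree of underactuation. With gyroscopic forces, as in IDA-PBC, it holds for some fixed, large degree of underactuation. The closed-loop energy may be required to be analytic, smooth, or only of class $C^4$. An example shows that, for two degrees of freedom and no gyroscopic forces, the problem contains the center problem of Poincar\'e.
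\end{abstract}

\pagestyle{myheadings}\thispagestyle{plain}
\markboth{UNDECIDABILITY OF ENERGY SHAPING}{UNDECIDABILITY OF ENERGY SHAPING}

\section{Introduction}
Energy shaping stabilizes a mechanical system by a feedback whose closed loop is again mechanical, so that the new energy serves as a Lyapunov function. It began with the shaping of the potential~\cite{TA}. Shaping of the kinetic energy led to the method of controlled Lagrangians~\cite{BLM,BCLM} and to interconnection and damping assignment passivity-based control (IDA-PBC)~\cite{OSGB}, and the two are equivalent~\cite{CBLMW}. In both, the closed-loop metric and potential must solve a system of partial differential equations, the matching equations, and must satisfy positivity conditions at the equilibrium. The basic question of the subject is to tell, from the open-loop data, whether this can be done; see~\cite{Lewis04} and~\cite[Section~II]{Chang14}.

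In the absence of gyroscopic forces, Auckly, Kapitanski and White~\cite{AKW,AK} reduced the matching equations to linear ones, the first of which is the $\lambda$-equation. Sufficient conditions for solvability were derived from the formal theory of partial differential equations in~\cite{Lewis06,GLM}. For one degree of underactuation, Gharesifard~\cite{Gh} showed that every linearly controllable system can be shaped so that its linearization is oscillatory, provided that the closed-loop metric is allowed to be indefinite. The energy then need not be a Lyapunov function. He also gave an example in which no positive-definite metric works, and observed that a slight change of the open-loop metric can alter the answer. In that example the coefficient matrix of the $\lambda$-equation drops rank at the equilibrium, a difficulty also noted in~\cite[Remark~5.1]{AK}, and the obstruction is found by comparing Taylor coefficients. This is our starting point: we ask how complicated such obstructions can be.

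When gyroscopic forces quadratic in the velocity are admitted, more is known. Chang~\cite{Chang10,Chang14} obtained verifiable necessary and sufficient conditions for linear systems and for systems with one degree of underactuation. Ng, Chang and Labahn~\cite{NCL} gave verifiable sufficient conditions for two degrees of underactuation. Grillo, Salomone and Zuccalli~\cite{GSZ18} gave integrability and positivity conditions for the potential equation once a suitable solution of the kinetic equation is known. Further sufficient conditions appear in~\cite{Wu}. No verifiable criterion for general systems has been found.

We prove that there is none. Let $\cA$ be any recursively enumerable set of positive integers, for instance the primes or the halting set. We construct two families $\Sigma_a$ of linearly controllable polynomial mechanical systems such that, for $a>0$,
\[
\text{$\Sigma_a$ has a stabilizing energy shaping feedback}\quad\Longleftrightarrow\quad a\notin\cA.
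\]
Here the feedback is local, and ``stabilizing'' means that the closed-loop metric and the Hessian of the closed-loop potential are positive-definite. The first family (Theorem~\ref{thm:one}) concerns energy shaping without gyroscopic forces and has one degree of underactuation. Thus it is undecidable whether the metric in the theorem of~\cite{Gh} can be taken positive-definite. The second family (Theorem~\ref{thm:gyro}) concerns energy shaping with gyroscopic forces and has a large, fixed degree of underactuation. In both families the feedback is analytic when $a\notin\cA$. When $a\in\cA$, there is no solution of class $C^2$ for the first family and none of class $C^4$ for the second. In the second family, no other choice of closed-loop forces that keeps the energy nonincreasing can help.

The idea of writing a Diophantine equation as the resonance condition of a linear partial differential equation is due to Denef and Lipshitz~\cite{DL}; see also~\cite{Adler}. The work here lies in realizing such equations by the matching equations, which have a fixed, very special form and which, with gyroscopic forces, are nonlinear and admit many additional solutions. These additional solutions are controlled by a rigidity result (Proposition~\ref{prop:rigid}). Stability of polynomial vector fields has recently been shown to be undecidable~\cite{Korda,SLL}. The phenomenon here is a different one: all members of each of our families are exponentially stabilized by one and the same linear feedback.

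Section~\ref{sec:statement} states the decision problem, and Section~\ref{sec:summary} collects the facts about matching equations and Diophantine sets that we use. Section~\ref{sec:forms} shows that a problem about polynomial one-forms is undecidable. Sections~\ref{sec:one} and~\ref{sec:gyro} reduce this problem to energy shaping without and with gyroscopic forces. Section~\ref{sec:example} gives an example with two degrees of freedom.

\medskip\noindent
\textbf{Notation.} We follow~\cite{BL} for simple mechanical systems. For a metric $\G$, the musical isomorphisms are $\G^\flat$ and $\G^\sharp$, and $\nabla^{\G}$ is the Levi-Civita connection. We write $\Lie_X$ for the Lie derivative and $i_X$ for contraction in the first argument. Products of one-forms are symmetric: $\alpha\beta=\frac12(\alpha\otimes\beta+\beta\otimes\alpha)$. The vectors annihilated by a codistribution $\cW$ form the distribution $\mathrm{coann}(\cW)$. The Euclidean inner product is denoted by a dot, and $1_j$ is the $j$th unit multi-index. Unknown functions and tensors are germs at the origin.

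\section{Statement of the decision problem}\label{sec:statement}
A \emph{simple mechanical control system} $\Sigma=(\R^n,\G,V,\cW)$ consists of a Riemannian metric $\G$, a potential $V$ and a control codistribution $\cW$. Its equations of motion are
\begin{equation}\label{eq:ol}
\nabla^{\G}_{\dot q}\dot q=-\G^\sharp dV+\G^\sharp u,\qquad u\in\cW_q.
\end{equation}
In this paper $\G$ and $V$ are analytic, $dV(0)=0$, and $\cW$ is spanned by $n-m$ of the coordinate differentials. The number $m$ is the \emph{degree of underactuation}. If $\G(0)$ is the identity matrix, the Hautus test shows that $\Sigma$ is linearly controllable at the origin if and only if
\begin{equation}\label{eq:hautus}
\text{no eigenvector of $\Hess(V)(0)$ lies in $\mathrm{coann}(\cW)$.}
\end{equation}
A \emph{polynomial family} is a family $\Sigma_a$, $a\in\R$, with $n$ and $\cW$ fixed, in which $V$ and the entries of $\G$ are polynomials in $(a,q)$ with rational coefficients.

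\begin{definition}\label{def:shaping}
A feedback $u(q,\dot q)\in\cW_q$, defined for $q$ near $0$, is an \emph{energy shaping feedback} if it turns~\eqref{eq:ol} into
\begin{equation}\label{eq:cl}
\nabla^{\Gcl}_{\dot q}\dot q=-\Gcl^\sharp d\Vcl+\Gcl^\sharp\Fcl(\dot q),
\end{equation}
where $\Gcl$ is a nondegenerate metric and the \emph{gyroscopic force} $\Fcl$ is quadratic in the velocity and satisfies $\langle\Fcl(v);v\rangle=0$. It is \emph{without gyroscopic forces} if $\Fcl=0$. It is \emph{stabilizing} if
\begin{equation}\label{eq:pos}
\Gcl>0,\qquad d\Vcl(0)=0,\qquad \Hess(\Vcl)(0)>0.
\end{equation}
Its \emph{class} is the differentiability class of $\Gcl$ and $\Vcl$.
\end{definition}

With gyroscopic forces this is the formulation of~\cite{Chang10,Chang14}, which is equivalent to the usual one of IDA-PBC~\cite{Chang14}. The \emph{decision problem} is to determine whether a stabilizing energy shaping feedback exists, given $\cW$ and polynomials $\G$ and $V$ with rational coefficients. To cover other variants of the method, we also use a weaker notion; compare~\cite{GSZ17}.

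\begin{definition}\label{def:mlf}
A function $E(q,v)=\frac12\Gcl(v,v)+\Vcl(q)$ satisfying~\eqref{eq:pos} is a \emph{mechanical Lyapunov function} if, for every state $(q,v)$ near $(0,0)$, there is some $u\in\cW_q$ for which the derivative $\dot E$ along~\eqref{eq:ol} is nonpositive.
\end{definition}

The closed-loop energy of a stabilizing energy shaping feedback is conserved, so it is a mechanical Lyapunov function.

\medskip\noindent
\textbf{Remark.} For a linearly controllable system and $\Gcl>0$, the condition on $\Vcl$ in~\eqref{eq:pos} is exactly what exponential stabilization requires. Suppose that a stabilizing energy shaping feedback of class $C^2$ is given. Let the columns of a constant matrix $B$ span $\Gcl^\flat\G^\sharp\cW$ at the origin. After adding damping, the linearized closed loop is
\[
\Gcl(0)\ddot q+BB^T\dot q+\Hess(\Vcl)(0)q=0.
\]
A mode that does not decay is an undamped mode with $B^Tq=0$, and controllability excludes this. Conversely, let $E=\frac12\Gcl+\Vcl$ be of class $C^2$, with $\Gcl>0$, and nonincreasing along an exponentially stable closed loop. Then $\Vcl$ has a local minimum at $0$. If $q\neq0$ were in the kernel of its Hessian, the trajectory starting at $(\epsilon q,0)$ would have speed $o(\epsilon)$ at all times. It could not halve its distance to the origin in a time independent of $\epsilon$, a contradiction.

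\section{Summary of some matching and undecidability results}\label{sec:summary}
The material in this section is essentially known. We include short proofs, since we need particular forms of the statements.

\subsection{The $\lambda$-equation for one degree of underactuation}
Let $m=1$, let $e$ be an analytic vector field spanning $\mathrm{coann}(\cW)$, and put $\theta=\G^\flat e$. The following is a coordinate-free form of the equations of~\cite[Sections~2 and~3]{AK}.

\begin{lemma}\label{lem:lambda}
Let $\Gcl$ and $\Vcl$ be of class $C^1$, and let $X=\Gcl^\sharp\theta$. The system~\eqref{eq:cl} with $\Fcl=0$ is produced by a feedback if and only if
\begin{equation}\label{eq:match1}
\Lie_X\Gcl=\Lie_e\G,\qquad X\Vcl=eV.
\end{equation}
In this case $X$ satisfies the $\lambda$-equation
\begin{equation}\label{eq:lambda}
d(\theta(X))=i_X\Lie_e\G-i_Xd\theta.
\end{equation}
\end{lemma}
\begin{proof}
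Differentiating $\G(e,\dot q)=\Gcl(X,\dot q)$ along a curve gives
\[
\G(e,\nabla^{\G}_{\dot q}\dot q)+\tfrac12(\Lie_e\G)(\dot q,\dot q)
=\Gcl(X,\nabla^{\Gcl}_{\dot q}\dot q)+\tfrac12(\Lie_X\Gcl)(\dot q,\dot q).
\]
Hence the force $u$ that produces~\eqref{eq:cl} satisfies
\[
\langle u;e\rangle=\tfrac12(\Lie_X\Gcl-\Lie_e\G)(\dot q,\dot q)+eV-X\Vcl.
\]
This vanishes identically if and only if~\eqref{eq:match1} holds. In that case $\Lie_X\theta=\Lie_X(i_X\Gcl)=i_X\Lie_e\G$, which is~\eqref{eq:lambda} by Cartan's formula.
\end{proof}

\begin{proposition}\label{prop:criterion}
Let $m=1$.
\begin{enumerate}
\item If $\Gcl\in C^1$ and $\Vcl\in C^2$ satisfy~\eqref{eq:match1} and $d\Vcl(0)=0$, then at the origin $\Gcl(X,X)=\theta(X)$ and $\Hess(\Vcl)(X,X)=X(eV)$.
\item If~\eqref{eq:lambda} has an analytic solution $X$ with $\theta(X)>0$ and $X(eV)>0$ at the origin, then there is an analytic stabilizing energy shaping feedback without gyroscopic forces.
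\end{enumerate}
\end{proposition}
\begin{proof}
Part~1 follows from the definition of $X$ and by applying $X$ to $X\Vcl=eV$.

For part~2, note that $\{eV=0\}$ is a hypersurface through the origin transverse to $X$. Choose analytic coordinates $(\tau,\bar q)$ centered at the origin in which $X=\partial/\partial\tau$ and this hypersurface is $\{\tau=0\}$. Put
\[
\Vcl=\int_0^\tau eV\,d\tau+\tfrac12|\bar q|^2.
\]
Its differential at the origin vanishes, and its Hessian is diagonal with entries $X(eV)(0),1,\dots,1$. At points of $\{\tau=0\}$ put $\Gcl=\theta^2/\theta(X)+|d\bar q|^2$, which is positive-definite and satisfies $i_X\Gcl=\theta$. Extend $\Gcl$ by integrating $\Lie_X\Gcl=\Lie_e\G$ in $\tau$. By~\eqref{eq:lambda}, $\Lie_X(i_X\Gcl-\theta)=0$. Hence $X=\Gcl^\sharp\theta$ near the origin, and Lemma~\ref{lem:lambda} applies.
\end{proof}

\medskip\noindent
\textbf{Remark.} For a generic metric there is no obstruction. Take $e$ of unit length. The right-hand side of~\eqref{eq:lambda} is the one-form $Z\mapsto2\G(\nabla^{\G}_Ze,X)$. If $\nabla^{\G}e$ has its maximal rank $n-1$ at the origin, then every first integral of the line field $\ker\nabla^{\G}e$ equals $\theta(X)$ for exactly one solution $X$, and $X(0)$ can be prescribed freely. Linear controllability implies that $\theta$ and $d(eV)$ are independent at the origin, so part~2 applies. The systems of Sections~\ref{sec:one} and~\ref{sec:example} violate this rank condition.

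\subsection{Matching with gyroscopic forces}
We need these equations only for systems of the form
\begin{equation}\label{eq:product}
q=(x,z)\in\R^m\times\R^\rho,\qquad \G=g+|dz|^2,\qquad \cW=\mathsf{span}\{dz_1,\dots,dz_\rho\},
\end{equation}
where $g$ is a metric on $\R^m$. The equations of motion are $\nabla^g_{\dot x}\dot x=-g^\sharp d_xV$ and $\ddot z=-\partial_zV+u$. As in~\cite{GSZ18}, we complete the square in a positive-definite $\Gcl$ and write
\[
E=\tfrac12K(\dot x,\dot x)+\tfrac12M(\sigma,\sigma)+\Vcl,\qquad \sigma_i=\dot z_i-U^i(\dot x).
\]
The positive-definite forms $K$ and $M$ and the linear forms $U^i=\sum_jU^i_jdx_j$ depend on $(x,z)$ and are as smooth as $\Gcl$. Define the vector fields
\begin{equation}\label{eq:Y}
Y_j=\frac{\partial}{\partial x_j}+\sum_{i=1}^\rho U^i_j\frac{\partial}{\partial z_i},\qquad j\in\{1,\dots,m\}.
\end{equation}
The kinetic and potential matching equations are
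\begin{align}
(\nabla^g_vK)(v,v)+\sum_iU^i(v)\,(\partial_{z_i}K)(v,v)&=0,\label{eq:K}\\
\sum_jv_j\,Y_j\Vcl-K(v,g^\sharp d_xV)&=0,\label{eq:P}
\end{align}
for all $v\in\R^m$. The covariant derivative is taken with $z$ fixed.

\begin{lemma}\label{lem:gyro}
Consider a system of the form~\eqref{eq:product}.
\begin{enumerate}
\item Every mechanical Lyapunov function of class $C^2$ satisfies~\eqref{eq:K} and~\eqref{eq:P} near the origin.
\item If $K$, $U$ and $\Vcl$ are analytic and satisfy~\eqref{eq:K} and~\eqref{eq:P}, $K$ is positive-definite, and $\Vcl$ has a nondegenerate minimum at $0$, then there is an analytic stabilizing energy shaping feedback.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $C_3(v)$ and $C_1(v)$ be the left-hand sides of~\eqref{eq:K} and~\eqref{eq:P}. Then
\[
\dot E=\tfrac12C_3(\dot x)+C_1(\dot x)+\sum_i\sigma_i\Bigl(\tfrac12(\partial_{z_i}K)(\dot x,\dot x)+\partial_{z_i}\Vcl\Bigr)+M(\sigma,\dot\sigma)+\tfrac12\dot M(\sigma,\sigma).
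\]
Where $\sigma=0$, this equals $\frac12C_3(\dot x)+C_1(\dot x)$ for every control. An odd polynomial that is nonpositive near zero vanishes, which gives part~1.

For part~2, let $M$ be the identity and choose the control so that
\[
\dot\sigma_i=-\tfrac12(\partial_{z_i}K)(\dot x,\dot x)-\partial_{z_i}\Vcl.
\]
Then $\dot E=0$, and $\ddot q$ is the sum of a function of $q$ and a term quadratic in $\dot q$. The same is therefore true of $\Fcl=\Gcl^\flat\nabla^{\Gcl}_{\dot q}\dot q+d\Vcl$. Since $\langle\Fcl;\dot q\rangle=\dot E=0$, the part of $\Fcl$ independent of $\dot q$ vanishes and the quadratic part is gyroscopic.
\end{proof}

\subsection{Diophantine sets}
From now on $\cA$ is a fixed recursively enumerable set of positive integers. By the theorem of Davis, Putnam, Robinson and Matiyasevich~\cite{Mat}, there is a polynomial $D$ with integer coefficients such that a positive integer $a$ lies in $\cA$ if and only if $D(a,n_1,\dots,n_l)=0$ has a solution in nonnegative integers. As Putnam observed~\cite{Putnam}, $\cA$ is then the set of positive values of $n_0(1-D(n_0,\dots,n_l)^2)$ on nonnegative integers. Replacing each variable by a sum of four squares gives the following.

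\begin{theorem}\label{thm:mrdp}
There is a polynomial $P$ with integer coefficients such that $\cA$ is the set of positive numbers of the form $P(\nu_1^2,\dots,\nu_k^2)$, $\nu\in\mathbb{Z}_{\geq0}^k$.
\end{theorem}

\section{Relative exactness of polynomial one-forms}\label{sec:forms}
Both reductions pass through one question: is a given polynomial one-form exact modulo finitely many others? We first encode $\cA$ in a linear differential equation. The construction is that of~\cite{DL}, with rotations in place of the Euler operators. This makes the obstruction visible for solutions with a fixed finite number of derivatives.

\begin{lemma}\label{lem:pde}
There are an integer $\ell\geq1$, an operator $L_a=\sum_{|\alpha|\leq\ell}b_\alpha(a,x)\partial^\alpha$ on $\R^{2k}$ and a function $\psi(x)$, where $b_\alpha$ and $\psi$ are polynomials with integer coefficients and $\psi(0)=0$, such that the following hold for every real $a>0$.
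\begin{enumerate}
\item If $a\notin\cA$, then $L_a\chi=\psi$ has an analytic solution with $\chi=O(|x|^{\ell+1})$.
\item If $a\in\cA$, then $L_a\chi=\psi$ has no $C^\ell$ solution near the origin.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\mathsf{z}_j=x_{2j-1}+\mathrm{i}x_{2j}=|\mathsf{z}_j|e^{\mathrm{i}\phi_j}$, and let $R_j=x_{2j-1}\partial_{2j}-x_{2j}\partial_{2j-1}=\partial/\partial\phi_j$. Take $\ell=\max(1,2\deg P)$ and
\[
L_a=\Bigl(\prod_{j=1}^k|1-\mathsf{z}_j|^2\Bigr)\bigl(P(-R_1^2,\dots,-R_k^2)-a\bigr),\qquad
\psi=|x|^{2\ell}\prod_{j=1}^k(1-x_{2j-1}).
\]
Since $(1-x_{2j-1})/|1-\mathsf{z}_j|^2=\sum_{\nu_j\geq0}\mathrm{Re}\,\mathsf{z}_j^{\nu_j}$, the equation $L_a\chi=\psi$ reads, near the origin,
\begin{equation}\label{eq:res}
\bigl(P(-R_1^2,\dots,-R_k^2)-a\bigr)\chi=\sum_{\nu\in\mathbb{Z}_{\geq0}^k}\chi_\nu,\qquad
\chi_\nu=|x|^{2\ell}\prod_{j}\mathrm{Re}\,\mathsf{z}_j^{\nu_j}.
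\end{equation}
The operator on the left multiplies $\chi_\nu$ by $\mu_\nu=P(\nu_1^2,\dots,\nu_k^2)-a$.

If $a\notin\cA$, the numbers $\mu_\nu$ are nonzero elements of $\mathbb{Z}-a$, and so are bounded away from zero. The series $\chi=\sum_\nu\chi_\nu/\mu_\nu$ then converges uniformly on a complex neighborhood of the origin. It solves~\eqref{eq:res} and vanishes to order $2\ell\geq\ell+1$.

If $a\in\cA$, choose $\nu$ with $\mu_\nu=0$. Multiply~\eqref{eq:res} by $\prod_j\cos\nu_j\phi_j$ and integrate over a small torus $|\mathsf{z}_1|=\dots=|\mathsf{z}_k|=\epsilon$. For $\chi\in C^\ell$, integration by parts gives zero on the left. The right-hand side is positive.
\end{proof}

Next we pack the jet of $\chi$ into a single function of more variables.

\begin{proposition}\label{prop:forms}
There are one-forms $\omega_0,\dots,\omega_r$ on some $\R^d$, whose coefficients are polynomials in $(a,w)\in\R\times\R^d$ with integer coefficients, with the following properties.
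\begin{enumerate}
\item $\omega_0=dw_1+O(|w|^2)$. The covectors $\omega_i(0)$ do not depend on $a$ and annihilate $\partial/\partial w_d$.
\item If $a>0$ and $a\notin\cA$, there are analytic germs $f,h_1,\dots,h_r$ such that
\[
df=\omega_0+\sum_{i=1}^rh_i\omega_i,\qquad f=w_1+O(|w|^3),\qquad h_i(0)=0.
\]
\item If $a\in\cA$ and $C^1$ germs $f,h_0,\dots,h_r$ satisfy $df=\sum_{i=0}^rh_i\omega_i$, then $h_0(0)=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $w=(y,x)$, where $x\in\R^{2k}$ and $y$ consists of a variable $y_*=w_1$, a variable $y_\circ$, and one variable $y_\alpha$ for each multi-index with $|\alpha|<\ell$. Define
\begin{align*}
\eta_*&=dy_*-y_\circ\psi\,dx_1,\\
\eta_\alpha&=dy_\alpha+\sum_{j:\,\alpha_j>0}y_{\alpha-1_j}\,dx_j+y_\circ b_\alpha\,dx_1,\qquad|\alpha|\leq\ell,
\end{align*}
where the term $dy_\alpha$ is omitted if $|\alpha|=\ell$. Let $\omega_0=\eta_*$, and let $\omega_1,\dots,\omega_r$ be the forms $\eta_\alpha$. Part~1 is immediate, since $w_d=x_{2k}$.

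For a smooth function $\chi(x)$, put $f=y_*+\sum_{|\alpha|<\ell}y_\alpha\partial^\alpha\chi$. Then
\[
\eta_*+\sum_{|\alpha|\leq\ell}(\partial^\alpha\chi)\,\eta_\alpha=df+y_\circ(L_a\chi-\psi)\,dx_1.
\]
Taking for $\chi$ the solution from Lemma~\ref{lem:pde} proves part~2.

For part~3, suppose that $df=h_*\eta_*+\sum h_\alpha\eta_\alpha$ with $C^1$ coefficients. Then $f\in C^2$, and
\begin{gather*}
\frac{\partial f}{\partial y_*}=h_*,\qquad
\frac{\partial f}{\partial y_\alpha}=h_\alpha\quad(|\alpha|<\ell),\qquad
\frac{\partial f}{\partial y_\circ}=0,\\
\frac{\partial f}{\partial x_j}=\sum_{|\alpha|<\ell}y_\alpha h_{\alpha+1_j}+\delta_{1j}\,y_\circ\Bigl(\sum_{|\alpha|\leq\ell}b_\alpha h_\alpha-\psi h_*\Bigr).
\end{gather*}
Equality of the mixed partial derivatives gives, on $\{y=0\}$,
\[
\partial_jh_*=0,\qquad \partial_jh_\alpha=h_{\alpha+1_j}\quad(|\alpha|<\ell),\qquad \sum_{|\alpha|\leq\ell}b_\alpha h_\alpha=\psi h_*.
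\]
Hence $\chi=h_{(0,\dots,0)}|_{y=0}$ is of class $C^\ell$ and satisfies $L_a\chi=h_*(0)\psi$. By Lemma~\ref{lem:pde}, $h_*(0)=0$.
\end{proof}

\section{Undecidability for systems with one degree of underactuation}\label{sec:one}
We now give a metric whose $\lambda$-equation contains the problem of Proposition~\ref{prop:forms}. Use coordinates $(s,w,z)\in\R\times\R^d\times\R^{r+1}$, where $z=(z_0,\dots,z_r)$, and let
\begin{equation}\label{eq:family1}
\begin{aligned}
\G&=\Bigl(ds-\sum_{i=0}^rz_i\omega_i\Bigr)^2+\sum_{i=0}^r(dz_i+s\,\omega_i)^2+|dw|^2,\\
V&=-\tfrac12s^2+sz_0,\qquad \cW=\mathsf{span}\{dw_1,\dots,dw_d,dz_0,\dots,dz_r\}.
\end{aligned}
\end{equation}
The metric is the sum of the squares of a coframe, so it is positive-definite everywhere. It is Euclidean at the origin.

\begin{theorem}\label{thm:one}
For every recursively enumerable set $\cA$ of positive integers, the systems~\eqref{eq:family1} form a polynomial family $\Sigma_a$ with one degree of underactuation. They all have the same controllable linearization at the origin, and the following hold for every real $a>0$.
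\begin{enumerate}
\item If $a\notin\cA$, then $\Sigma_a$ has an analytic stabilizing energy shaping feedback without gyroscopic forces.
\item If $a\in\cA$, then for every energy shaping feedback without gyroscopic forces, with $\Gcl\in C^1$ positive-definite, $\Vcl\in C^2$ and $d\Vcl(0)=0$, the Hessian $\Hess(\Vcl)(0)$ has a negative eigenvalue.
\end{enumerate}
\end{theorem}
\begin{proof}
The linearization depends only on $\G(0)$ and $V$. The Hessian of $V$ sends $\partial/\partial s$ to $-\partial/\partial s+\partial/\partial z_0$, so~\eqref{eq:hautus} holds.

Take $e=\partial/\partial s$. Then
\[
\theta=ds-\sum_iz_i\omega_i,\qquad \Lie_e\G=2\sum_i(dz_i+s\,\omega_i)\,\omega_i,\qquad eV=z_0-s.
\]
For a vector field $X$, write $X^s=ds(X)$ and $X^i=dz_i(X)$. We have
\begin{align*}
i_X\Lie_e\G&=\sum_i\bigl(X^i\omega_i+\omega_i(X)\,dz_i+2s\,\omega_i(X)\,\omega_i\bigr),\\
-i_Xd\theta&=\sum_i\bigl(X^i\omega_i-\omega_i(X)\,dz_i+z_i\,i_Xd\omega_i\bigr).
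\end{align*}
The terms in $dz_i$ cancel, and the $\lambda$-equation is
\begin{equation}\label{eq:lambda1}
d(\theta(X))=\sum_{i=0}^r\bigl(2X^i\omega_i+2s\,\omega_i(X)\,\omega_i+z_i\,i_Xd\omega_i\bigr).
\end{equation}
At the origin, $\theta(X)=X^s$ and $X(eV)=X^0-X^s$.

Suppose that $a\notin\cA$. With $f$ and $h_i$ from part~2 of Proposition~\ref{prop:forms}, put
\[
X=(1+4f(w))\frac{\partial}{\partial s}+2\frac{\partial}{\partial z_0}+2\sum_{i=1}^rh_i(w)\frac{\partial}{\partial z_i}.
\]
Since $X$ has no $w$-components, $\omega_i(X)=0$ and $i_Xd\omega_i=0$. Both sides of~\eqref{eq:lambda1} therefore equal $4\,df$. At the origin $\theta(X)=X(eV)=1$, and Proposition~\ref{prop:criterion} gives part~1.

Suppose that $a\in\cA$, and let a feedback as in part~2 be given. The $C^1$ vector field $X=\Gcl^\sharp\theta$ is nonzero and solves~\eqref{eq:lambda1}. The pullback of this equation to $\{s=0,\ z=0\}$ is $d(\theta(X))=\sum_i2X^i\omega_i$. By part~3 of Proposition~\ref{prop:forms}, $X^0(0)=0$. Proposition~\ref{prop:criterion} now gives, at the origin,
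\[
\Hess(\Vcl)(X,X)=-X^s=-\Gcl(X,X)<0,
\]
which proves part~2.
\end{proof}

\section{Undecidability in the presence of gyroscopic forces}\label{sec:gyro}
The systems~\eqref{eq:family1} can all be stabilized once gyroscopic forces are admitted~\cite{Chang10}, so a different construction is needed. The difficulty is the unknown $U$ in~\eqref{eq:K}. It is arbitrary, and the fields $Y_j$ need not span an integrable distribution. We proceed in two steps.
\begin{enumerate}
\item We find a product metric $g_1\oplus g_2$ for which, whatever $U$ is, kinetic shaping can only rescale the two factors.
\item We find a potential for which equal scale factors cannot stabilize, while unequal ones lead to the problem of Proposition~\ref{prop:forms}.
\end{enumerate}

\subsection{Rigidity of kinetic energy shaping}
For $U=0$, equation~\eqref{eq:K} says that $K$ is a Killing tensor. Kruglikov and Matveev~\cite{KM} proved, by a study of jets, that a generic metric has only trivial Killing tensors. We need a statement of this kind with $U$ unknown. It will follow from a count in which the number of actuators is fixed and the dimension tends to infinity.

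For a Euclidean space $\mathsf{S}$, let $\cP_{j,l}(\mathsf{S})$ be the space of polynomials in $(x,p)\in\mathsf{S}\times\mathsf{S}$ that are homogeneous of degree $j$ in $x$ and of degree $l$ in $p$. Let $\delta=p\cdot\partial_x\colon\cP_{j,l}\to\cP_{j-1,l+1}$. This map is injective when $j>l$. Indeed, for the inner product in which differentiation is adjoint to multiplication by the variable, we have $\delta^*=x\cdot\partial_p$ and $\delta^*\delta-\delta\delta^*=j-l$ on $\cP_{j,l}$.

Let $\Pi_1,\Pi_2$ be the projections onto the two factors of $\R^{2N}=\R^N\oplus\R^N$. Let $\mathcal{H}\subset\cP_{4,2}(\R^{2N})$ be the space of sums of a polynomial in $(\Pi_1x,\Pi_1p)$ and a polynomial in $(\Pi_2x,\Pi_2p)$.

\begin{lemma}\label{lem:rank}
Let $N\geq3$, and let $A$ be a symmetric matrix not in $\mathsf{span}\{\Pi_1,\Pi_2\}$. The linear map
\[
\mathcal{H}\to\cP_{3,3}(\R^{2N})/\delta\cP_{4,2}(\R^{2N}),\qquad H_4\mapsto(Ap)\cdot\partial_xH_4,
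\]
has rank at least
\[
\varkappa(N)=\dim\cP_{3,2}(\R^{N-2})-\dim\cP_{4,1}(\R^{N-2})=\tfrac1{24}N^5+O(N^4).
\]
\end{lemma}
\begin{proof}
One of the two factors contains a unit vector $\mathsf{a}$ that is not an eigenvector of $A$; otherwise $A$ would act as a scalar on each factor. Let $\mathsf{b}\neq0$ be the component of $A\mathsf{a}$ orthogonal to $\mathsf{a}$. In the same factor, choose a subspace $\mathsf{S}$ of dimension $N-2$ orthogonal to $\mathsf{a}$ and $\mathsf{b}$. Regard $R\in\cP_{3,2}(\mathsf{S})$ as a polynomial on the whole space by orthogonal projection, and take $H_4=(\mathsf{a}\cdot x)R\in\mathcal{H}$. Then
\[
(Ap)\cdot\partial_xH_4=(A\mathsf{a}\cdot p)R+(\mathsf{a}\cdot x)\,(Ap)\cdot\partial_xR.
\]
Suppose that this equals $\delta F$ with $F\in\cP_{4,2}(\R^{2N})$. Restrict to $x=\bar x+\tau\mathsf{b}$ and $p=\bar p+\pi\mathsf{b}$, where $\bar x,\bar p\in\mathsf{S}$ and $\tau,\pi\in\R$. With $\bar\delta=\bar p\cdot\partial_{\bar x}$, we obtain
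\[
|\mathsf{b}|^2\pi R(\bar x,\bar p)=(\bar\delta+\pi\partial_\tau)F.
\]
The operator on the right preserves the total degree in $(\tau,\pi)$. The part of $F$ of degree one in these variables is $\tau F'+\pi F''$, with $F'\in\cP_{3,2}(\mathsf{S})$ and $F''\in\cP_{4,1}(\mathsf{S})$. Comparing coefficients gives
\[
\bar\delta F'=0,\qquad F'+\bar\delta F''=|\mathsf{b}|^2R.
\]
By injectivity $F'=0$, so $R\in\bar\delta\cP_{4,1}(\mathsf{S})$. The composite map defined on $\cP_{3,2}(\mathsf{S})$ thus has a kernel of dimension at most $\dim\cP_{4,1}(\mathsf{S})$. Finally, the two dimensions in $\varkappa(N)$ are $N^5/12+O(N^4)$ and $N^5/24+O(N^4)$.
\end{proof}

\begin{proposition}\label{prop:rigid}
Fix $\rho\geq1$. For every sufficiently large $N$ there are Riemannian metrics $g_1,g_2$ on $\R^N$, polynomial with rational coefficients and Euclidean at the origin, with the following property. Let $g=g_1\oplus g_2$, and let $(K,U)$ be a $C^4$ solution of~\eqref{eq:K} near the origin of $\R^{2N}\times\R^\rho$. Then, near the origin,
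\[
K=c_1(x,z)\,g_1+c_2(x,z)\,g_2,\qquad Y_jc_1=Y_jc_2=0\quad\text{for all }j.
\]
\end{proposition}
\begin{proof}
Use momenta $p=g^\flat v$. Let $H=H^{(1)}+H^{(2)}$ be the geodesic Hamiltonian of $g_1\oplus g_2$, let $F(x,z,p)=\frac12K(v,v)$, and regard $U^i$ as a linear function of $p$. Equation~\eqref{eq:K} becomes
\begin{equation}\label{eq:KH}
\{F,H\}+\sum_{i=1}^\rho U^i\,\partial_{z_i}F=0,\qquad \{F,H\}=\partial_pH\cdot\partial_xF-\partial_xH\cdot\partial_pF.
\end{equation}

Let $\mathcal{J}$ be the set of fourth-order Taylor polynomials in $x$ of such Hamiltonians $H^{(1)}+H^{(2)}$. It is an open subset of a finite-dimensional vector space. Write its elements as $H=H_0+\dots+H_4$, with $H_j\in\cP_{j,2}(\R^{2N})$; in particular $H_4\in\mathcal{H}$. Call $H\in\mathcal{J}$ \emph{flexible} if there are polynomials $F$ and $U^i$ such that
\begin{itemize}
\item $F$ is a quadratic form in $p$ and has degree at most $4$ in $(x,z)$, and each $U^i$ is a linear form in $p$ and has degree at most $3$ in $(x,z)$;
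\item the left-hand side of~\eqref{eq:KH} has no terms of degree at most $3$ in $(x,z)$;
\item $F(0,0,\cdot)$ is not a linear combination of $H^{(1)}(0,\cdot)$ and $H^{(2)}(0,\cdot)$.
\end{itemize}
By the Tarski--Seidenberg theorem, the flexible elements form a semialgebraic set $\mathcal{B}$. For this and for the dimension theory used below, see~\cite[Chapter~2]{BCR}. The set $\mathcal{B}$ is invariant under linear changes of coordinates in each factor.

We claim that $\mathcal{B}$ has empty interior when $N$ is large. By invariance, it suffices to fix $H_0=\frac12|p|^2$ and arbitrary $H_1,H_2,H_3$, and to show that the $H_4$ for which $H$ is flexible lie in a semialgebraic set of dimension less than $\dim\mathcal{H}$.

Write $F=\sum_{j+|\beta|\leq4}F_{j,\beta}\,z^\beta$, with $F_{j,\beta}\in\cP_{j,2}(\R^{2N})$. Let $\vartheta$ be the list of all coefficients of the $U^i$ and of the $F_{j,\beta}$ with $j\leq2$. These polynomials have total degree at most four in $(x,p)$, and $\rho$ is fixed. Hence $\vartheta$ ranges over a space of dimension at most $C_\rho N^4$, where $C_\rho$ depends only on $\rho$.

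For $|\beta|\leq1$, consider the terms of~\eqref{eq:KH} that have degree two in $x$ and multiply $z^\beta$. They express $\delta F_{3,\beta}$ through $\vartheta$ and $H_1,H_2,H_3$. Since $\delta$ is injective on $\cP_{3,2}$, we may apply a fixed left inverse and obtain $F_{3,\beta}$ as a polynomial function of $\vartheta$, independent of $H_4$.

Now write $F_{0,0}=\frac12p\cdot Ap$, so that $A$ is part of $\vartheta$ and $A\notin\mathsf{span}\{\Pi_1,\Pi_2\}$. The terms of~\eqref{eq:KH} of degree three in $x$ and degree zero in $z$ give
\[
(Ap)\cdot\partial_xH_4=\delta F_{4,0}+\sum_{j=1}^3\{F_{j,0},H_{4-j}\}+\sum_{i=1}^\rho\sum_{j=0}^3U^i_{[3-j]}F_{j,1_i},
\]
where $U^i_{[l]}$ is the part of $U^i|_{z=0}$ of degree $l$ in $x$. The sums on the right form a polynomial function $\Psi(\vartheta)$, independent of $H_4$. Therefore
\begin{equation}\label{eq:count}
(Ap)\cdot\partial_xH_4-\Psi(\vartheta)\in\delta\cP_{4,2}(\R^{2N}).
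\end{equation}
By Lemma~\ref{lem:rank}, for each $\vartheta$ with $A\notin\mathsf{span}\{\Pi_1,\Pi_2\}$, the set of solutions $H_4$ of~\eqref{eq:count} is empty or is an affine subspace of codimension at least $\varkappa(N)$. The semialgebraic set of all such pairs $(\vartheta,H_4)$, and hence its projection to $\mathcal{H}$, has dimension at most
\[
\dim\mathcal{H}-\varkappa(N)+C_\rho N^4.
\]
For large $N$ this is less than $\dim\mathcal{H}$, which proves the claim.

A semialgebraic set with empty interior is nowhere dense. So $\mathcal{J}\setminus\overline{\mathcal{B}}$ is nonempty, open and invariant, and it contains an element with $H_0=\frac12|p|^2$ and rational coefficients. Inverting the matrices of $2H^{(1)}$ and $2H^{(2)}$ up to order four gives polynomial tensors on the two factors, with rational coefficients and Euclidean at the origin. On each factor add $C|x|^6|dx|^2$, with $C$ a large integer. This makes the tensors positive-definite everywhere and leaves their $4$-jets at the origin unchanged. These are $g_1$ and $g_2$.

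By continuity, the Taylor polynomial of $H$ at every point $x_0$ near the origin is not flexible. Given a $C^4$ solution $(K,U)$, the Taylor polynomials of $F$ and $U^i$ at a point $(x_0,z_0)$ satisfy the first two conditions in the definition of flexibility. The third must therefore fail. Thus $K=c_1g_1+c_2g_2$ at every point near the origin, and $c_1,c_2$ are of class $C^4$.

Finally, $g_1$ and $g_2$ are parallel for $g$, so~\eqref{eq:K} reads
\[
\Bigl(\sum_jv_jY_jc_1\Bigr)g_1(v,v)+\Bigl(\sum_jv_jY_jc_2\Bigr)g_2(v,v)=0.
\]
Every monomial in the first product has degree at least two in $\Pi_1v$, and every monomial in the second has degree at most one. Hence both products vanish.
\end{proof}

The next lemma removes $U$ from the potential equation. We write $d_1V$ and $d_2V$ for the partial differentials of $V$ along the two factors of $\R^{2N}$.

\begin{lemma}\label{lem:graph}
Consider a system of the form~\eqref{eq:product}, with $g=g_1\oplus g_2$ as in Proposition~\ref{prop:rigid}, and the equation
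\begin{equation}\label{eq:graph}
d\Phi=(c_1d_1V+c_2d_2V)\big|_{z=\zeta(x)}.
\end{equation}
Here $c_1,c_2$ are positive constants, $\zeta\colon\R^{2N}\to\R^\rho$ satisfies $\zeta(0)=0$, and $\Phi(x)$ is a function.
\begin{enumerate}
\item If there is a mechanical Lyapunov function of class $C^4$, then~\eqref{eq:graph} has a solution in which $\zeta$ and $\Phi$ are of class $C^1$ and $\Phi$ has a strict local minimum at $0$.
\item If $V$ is affine in $z$ and~\eqref{eq:graph} has an analytic solution in which $\Phi$ has a nondegenerate minimum at $0$, then there is an analytic stabilizing energy shaping feedback.
\end{enumerate}
\end{lemma}
\begin{proof}
For part~1, Lemma~\ref{lem:gyro} and Proposition~\ref{prop:rigid} show that $K=c_1g_1+c_2g_2$, where the positive functions $c_1,c_2$ are first integrals of the fields $Y_j$. Equation~\eqref{eq:P} becomes
\begin{equation}\label{eq:P2}
\sum_j(Y_j\Vcl)\,dx_j=c_1d_1V+c_2d_2V.
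\end{equation}
We use the orbit theorem~\cite{Sussmann,Stefan}, in the finitely differentiable version of~\cite{Stefan}. It says that the set of points reached from a given point by composing the flows of a family of $C^4$ vector fields is an immersed $C^4$ submanifold, to which these fields are tangent. Let $\mathsf{O}$ be a small embedded neighborhood of the origin in its orbit under the $Y_j$. The functions $c_1,c_2$ are constant on $\mathsf{O}$.

By~\eqref{eq:Y}, the projection $x\colon\mathsf{O}\to\R^{2N}$ is a submersion. So $\mathsf{O}$ has local coordinates $(x,\tau)$, where the list $\tau$ may be empty. The restriction of $\Vcl$ to $\mathsf{O}$ has a nondegenerate minimum at the origin. By the implicit function theorem, the points of $\mathsf{O}$ where $\partial_\tau(\Vcl|_{\mathsf{O}})=0$ form a $C^3$ graph $z=\zeta(x)$ through the origin. Put $\Phi(x)=\Vcl(x,\zeta(x))$, which has a strict local minimum at $0$.

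At a point of the graph, the vector $Y_j$ and the $j$th coordinate tangent vector of the graph are both tangent to $\mathsf{O}$, and both project to $\partial/\partial x_j$. Their difference points in the $\tau$-directions, so $d\Vcl$ annihilates it. Hence $\partial\Phi/\partial x_j=Y_j\Vcl$ on the graph, and~\eqref{eq:P2} gives~\eqref{eq:graph}.

For part~2, write $c_1d_1V+c_2d_2V=\varphi_0+\sum_iz_i\varphi_i$, where the $\varphi_i$ are one-forms on $\R^{2N}$. Put
\[
K=c_1g_1+c_2g_2,\qquad U^i=d\zeta_i+\varphi_i,\qquad \Vcl=\Phi(x)+\tfrac12|z-\zeta(x)|^2.
\]
Then~\eqref{eq:K} holds, and $\Vcl$ has a nondegenerate minimum at the origin. By~\eqref{eq:graph},
\[
\sum_j(Y_j\Vcl)\,dx_j=d\Phi+\sum_i(z_i-\zeta_i)(U^i-d\zeta_i)=\varphi_0+\sum_iz_i\varphi_i.
\]
This is~\eqref{eq:P}, and Lemma~\ref{lem:gyro} applies.
\end{proof}

\subsection{The potential}
Let $\omega_0,\dots,\omega_r$ be the one-forms on $\R^d$ given by Proposition~\ref{prop:forms}. We use $\rho=r+d+1$ actuated coordinates
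\[
z=(z_1,\dots,z_r,z',z''),\qquad z'\in\R^d,\quad z''\in\R.
\]
For this $\rho$, fix $N>d$ and metrics $g_1,g_2$ as in Proposition~\ref{prop:rigid}. None of these choices depends on $a$. Let $\xi\in\R^d$ be the first $d$ coordinates of the first factor of $\R^{2N}$, and let $\xi'\in\R^d$ be the first $d$ coordinates of the second. Denote the remaining coordinates of both factors by $s_1,\dots,s_{2N-2d}$.

Define the vector $\Omega(w,z)\in\R^d$ by
\[
\Omega(w,z)\cdot dw=\omega_0-dw_1+w\cdot dw+\sum_{i=1}^rz_i\omega_i,
\]
and let
\begin{equation}\label{eq:family2}
V=\Omega(\xi'-\xi,z)\cdot\xi+z'\cdot(\xi'-\xi)+\sum_{j=1}^{2N-2d}\Bigl(\tfrac{j}{2}s_j^2+z''s_j\Bigr).
\end{equation}
This potential is affine in $z$. Since $\Omega(w,0)=w+O(|w|^2)$, we have $dV(0)=0$. The operator $\partial_\xi+\partial_{\xi'}$ annihilates functions of $\xi'-\xi$, so
\begin{equation}\label{eq:key}
\partial_\xi V+\partial_{\xi'}V=\Omega(\xi'-\xi,z).
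\end{equation}

\begin{theorem}\label{thm:gyro}
For every recursively enumerable set $\cA$ of positive integers, the systems~\eqref{eq:product} with $g=g_1\oplus g_2$ and potential~\eqref{eq:family2} form a polynomial family $\Sigma_a$. They all have the same metric and the same controllable linearization at the origin, and the following hold for every real $a>0$.
\begin{enumerate}
\item If $a\notin\cA$, then $\Sigma_a$ has an analytic stabilizing energy shaping feedback, with gyroscopic forces allowed.
\item If $a\in\cA$, then $\Sigma_a$ has no mechanical Lyapunov function of class $C^4$. In particular, it has no stabilizing energy shaping feedback of class $C^4$.
\end{enumerate}
\end{theorem}
\begin{proof}
By part~1 of Proposition~\ref{prop:forms}, the quadratic part of $V$ does not depend on $a$. Its restriction to $z=0$ is $(\xi'-\xi)\cdot\xi+\frac12\sum_jjs_j^2$. Suppose that $(\xi,\xi',s,0)$ is an eigenvector of the Hessian, with eigenvalue $\mu$. The $z'$- and $z''$-components of the eigenvalue equation give $\xi'=\xi$ and $\sum_js_j=0$. The $(\xi,\xi')$-components then give $(-\xi,\xi)=\mu(\xi,\xi)$, so $\xi=0$. The remaining components give $js_j=\mu s_j$. Thus at most one $s_j$ is nonzero, and so $s=0$. This contradiction proves~\eqref{eq:hautus}.

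Suppose that $a\notin\cA$, and take $f$ and $h_i$ from part~2 of Proposition~\ref{prop:forms}. Let $c_1=1$ and $c_2=\frac12$. In place of $(\xi,\xi')$ use the coordinates
\[
w=\xi'-\xi,\qquad y=\tfrac12\xi'-\xi,
\]
so that $\xi=w-2y$ and $\xi'=2w-2y$. Let $\gamma_j$ be $c_1$ or $c_2$, according to the factor to which $s_j$ belongs. By~\eqref{eq:key},
\[
c_1d_1V+c_2d_2V=\Omega(w,z)\cdot dw-(2\partial_\xi V+\partial_{\xi'}V)\cdot dy+\sum_j\gamma_j(js_j+z'')\,ds_j.
\]
Moreover,
\[
-(2\partial_\xi V+\partial_{\xi'}V)=z'+b(w,y,z_1,\dots,z_r),
\]
where $b$ is a polynomial map with $b(0)=0$. Define $z=\zeta(x)$ by
\[
z_i=h_i(w),\qquad z'=y-b(w,y,h_1(w),\dots,h_r(w)),\qquad z''=0.
\]
Then $\zeta(0)=0$, and~\eqref{eq:graph} holds with
\[
\Phi=f(w)-w_1+\tfrac12|w|^2+\tfrac12|y|^2+\tfrac12\sum_j\gamma_j\,js_j^2.
\]
Since $f-w_1=O(|w|^3)$, the function $\Phi$ has a nondegenerate minimum at the origin. Lemma~\ref{lem:graph} gives part~1.

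Suppose that $a\in\cA$ and that a mechanical Lyapunov function of class $C^4$ exists. Take $c_1,c_2,\zeta,\Phi$ from part~1 of Lemma~\ref{lem:graph}. Define the linear embedding $\iota\colon\R^d\to\R^{2N}$ by
\[
\iota(\eta)=(\xi,\xi',s)=(\eta/c_1,\ \eta/c_2,\ 0),
\]
and put $\epsilon=1/c_2-1/c_1$. Pulling back~\eqref{eq:graph} and using~\eqref{eq:key}, we obtain
\begin{equation}\label{eq:pullback}
d(\Phi\circ\iota)=\Omega\bigl(\epsilon\eta,\zeta(\iota(\eta))\bigr)\cdot d\eta.
\end{equation}

If $\epsilon=0$, we use that the last component of $\Omega(0,z)$ vanishes for every $z$, by part~1 of Proposition~\ref{prop:forms}. Then $\Phi\circ\iota$ is constant along the $\eta_d$-axis. This is impossible, since $\Phi$ has a strict minimum at the origin.

If $\epsilon\neq0$, put
\[
f(w)=\epsilon\,\Phi(\iota(w/\epsilon))+w_1-\tfrac12|w|^2,\qquad h_i(w)=\zeta_i(\iota(w/\epsilon)),\quad i\in\{1,\dots,r\}.
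\]
Then~\eqref{eq:pullback} says that $df=\omega_0+\sum_{i=1}^rh_i\omega_i$, with all functions of class $C^1$. This contradicts part~3 of Proposition~\ref{prop:forms}.
\end{proof}

We can now answer the question of Section~\ref{sec:statement}.

\begin{corollary}\label{cor:undecidable}
Each of the following problems is undecidable for linearly controllable systems whose metric and potential are polynomials with rational coefficients. In each case this remains so for a suitable fixed dimension, a fixed control codistribution and a fixed bound on the degrees of the polynomials.
\begin{enumerate}
\item Given a system with one degree of underactuation, decide whether it has a stabilizing energy shaping feedback without gyroscopic forces. The required class may be analytic or any $C^j$ with $2\leq j\leq\infty$.
\item Decide whether a system has a stabilizing energy shaping feedback, with gyroscopic forces allowed. The required class may be analytic or any $C^j$ with $4\leq j\leq\infty$.
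\item Decide whether a system has a mechanical Lyapunov function, of any one of the classes in part~2.
\end{enumerate}
Moreover, an algorithm that halts only on positive instances of one of these problems fails to halt on infinitely many of its positive instances.
\end{corollary}
\begin{proof}
Choose $\cA$ recursively enumerable but not recursive. Take the family of Theorem~\ref{thm:one} for the first problem, and that of Theorem~\ref{thm:gyro} for the other two. Each family is given by finitely many rational numbers, so $\Sigma_a$ can be computed from the positive integer $a$. It is a positive instance exactly when $a\notin\cA$. The complement of $\cA$ is not recursively enumerable, and this remains true after finitely many of its elements are removed. Both assertions follow.
\end{proof}

\section{Example}\label{sec:example}
The mechanism of Section~\ref{sec:one} can be seen with two degrees of freedom. Let
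\[
\omega=A(s,y)\,ds+B(s,y)\,dy=s\,ds+y\,dy+(\text{terms of higher order})
\]
be a polynomial one-form on $\R^2$. The center problem of Poincar\'e asks whether the curves $\omega=0$ near the origin are closed. By the Poincar\'e--Lyapunov theorem~\cite{IY}, they are closed if and only if there is an analytic first integral $f=\frac12(s^2+y^2)+\cdots$. Consider, near the origin, the linearly controllable system with
\begin{enumerate}
\item $\G=ds^2+\bigl(\int_0^sA\,ds\bigr)\,ds\,dy+\bigl(1+\int_0^sB\,ds\bigr)\,dy^2$,
\item $V=-\frac12s^2+sy$, and
\item $\cW=\mathsf{span}\{dy\}$.
\end{enumerate}

\begin{proposition}\label{prop:center}
If $\omega$ has a center at the origin, this system has an analytic stabilizing energy shaping feedback without gyroscopic forces. Otherwise it has no such feedback of class $C^2$.
\end{proposition}
\begin{proof}
For $e=\partial/\partial s$ we have $\Lie_e\G=A\,ds\,dy+B\,dy^2$ and $d\theta=\frac12A\,ds\wedge dy$. The $\lambda$-equation is therefore
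\[
d(\theta(X))=X^y\omega,
\]
and the inequalities of Proposition~\ref{prop:criterion} are $X^y(0)>X^s(0)>0$. If a $C^1$ solution satisfies them, then $\theta(X)$ is a $C^2$ first integral of $\omega$ with a nondegenerate minimum, and the origin is a center.

Conversely, let $f$ be an analytic first integral as above. The functions $A,B$ are local coordinates and $df\wedge\omega=0$, so $df=h\omega$ with $h$ analytic and $h(0)=1$. The field determined by $\theta(X)=1+2f$ and $X^y=2h$ solves the $\lambda$-equation and satisfies the inequalities.
\end{proof}

For instance, let $l\geq1$ and
\[
\omega=s\,ds+y\,dy+c\,(s^2+y^2)^l(s\,dy-y\,ds).
\]
The curves $\omega=0$ are circles if $c=0$ and spirals otherwise, so the feedback exists exactly when $c=0$. The metrics of these systems have the same Taylor polynomial of order $2l+1$ at the origin.

\medskip\noindent
\textbf{Remark.} In the example of~\cite{Gh}, the $\lambda$-equation asks in the same way for an integrating factor of $y\,ds-s\,dy$. The differential of this form does not vanish at the origin, which is why the obstruction there appears at low order. The family above shows that it can first appear at an arbitrarily high order. The case $c=0$ also shows that a rank drop at the equilibrium does not by itself rule out useful kinetic shaping; compare~\cite[Remark~5.1]{AK}.

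\section{Summary}
We showed that it is undecidable whether a linearly controllable polynomial mechanical system can be shaped, near an equilibrium, into one with a positive-definite metric and a nondegenerate minimum of the potential. Without gyroscopic forces one degree of underactuation suffices for this. With gyroscopic forces a fixed, large degree suffices, and the result extends to the existence of $C^4$ Lyapunov functions of the form kinetic plus potential energy with a nondegenerate minimum. Consequently, the verifiable criteria known for special classes cannot be extended to all systems, and every sufficient condition that is confirmed by a finite computation misses infinitely many systems to which the method applies.

The systems we constructed are special, and we made no attempt to keep their dimension small. We do not know the least dimension in which undecidability occurs, nor the least degree of underactuation when gyroscopic forces are allowed. By Proposition~\ref{prop:center}, an algorithm for two degrees of freedom without gyroscopic forces would decide the center problem for polynomial one-forms $s\,ds+y\,dy+\cdots$ with rational coefficients.

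\end{document}
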